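\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{The Compute--Rate Trade-off in Relative Entropy Coding\\ for Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative entropy coding transmits a sample from a distribution $p$ using about $K=D(p\,\|\,q)$ bits, where $q$ is known to the receiver. General-purpose encoders achieve this by examining about $2^K$ candidates. This paper determines how many extra bits must be paid for a smaller computational budget when $p$ is an autoregressive model accessed through its next-token probabilities. For $n$ binary tokens and $T$ queries, the minimax redundancy is of order $K\log(n/K)/\log T$ over a wide range of parameters, and we identify the leading constant when $K\ll n$ and $T$ is superpolynomial. In particular, polynomially many queries cannot achieve length $(1+o(1))K$ when $K=n^\alpha$ with $0<\alpha<1$. If the receiver can forecast the information carried by each token, the redundancy drops to order $K/\log^2T$, and this is also optimal. Both upper bounds come from one exact tree-search coder. The lower bounds are unconditional and hold for all codes and all adaptive query strategies.
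\end{abstract}

\section{Introduction}

Many machine learning systems need to communicate a random sample rather than a prescribed message. Examples include model compression~\cite{havasi}, image compression with generative models~\cite{irec,diffc,yang}, and the compression of private mechanisms~\cite{feldman,liu}. The task is known as relative entropy coding or channel simulation~\cite{li-book}. If the two parties share randomness and a reference distribution $q$, then an exact sample from $p$ can be sent with $K+O(\log (K+2))$ bits, where $K=D(p\,\|\,q)$~\cite{harsha,sfrl}.

The obstacle to using this result is that the encoder takes time exponential in $K$. Practical methods therefore cut the sample into small pieces and pay an overhead for each piece~\cite{havasi,theis-yosri}. Autoregressive models are well suited to this approach because all of the required conditional distributions are available. To our knowledge, it has remained open whether the resulting overhead is necessary, or whether a better encoder could use the same conditional distributions to approach $K$ bits in polynomial time.

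This paper answers that question with matching upper and lower bounds. Both follow from one principle. Consider the cumulative log-likelihood ratio of the sample as a function of time. An encoder with $T$ queries must tell the decoder what this curve looks like to an accuracy of about $\log T$, and it needs to pay for almost nothing else.

\subsection{Overview of Main Results}

Let $\cA$ be a finite alphabet with $|\cA|\ge2$ and let $n\ge4$. A \emph{model} $p$ specifies a next-token distribution $p(\cdot\mid v)$ on $\cA$ for every string $v$ of length less than $n$. We also write $p$ for the resulting distribution on $\cA^n$. A reference model $q$ is known to both parties. The encoder accesses the target model $p$ through queries, each of which returns $p(\cdot\mid v)$ for a string $v$ of its choice.

A \emph{code} uses shared randomness $U$ that is independent of $p$. The encoder, which may also use private randomness, sends a binary string $M$ from a prefix-free set that may depend on $U$ but not on $p$. The decoder outputs a string $Y\in\cA^n$ determined by $(M,U)$. For a given class of models, the code is \emph{exact} if $Y\sim p$ for every $p$ in the class. It is a \emph{$T$-query code} if the expected number of queries is at most $T$ for every such $p$. Its \emph{redundancy} is\footnote{Logarithms are in base two and information is measured in bits.}
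\[
\E|M|-D(p\,\|\,q).
\]
For $q$ uniform on $\{0,1\}^n$, let $R(n,K,T)$ be the infimum of the worst-case redundancy over all exact $T$-query codes for the class $\{p: D(p\,\|\,q)\le K\}$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/4$ and $1\le K\le n$, and assume that $\lambda:=\log T$ satisfies $\epsilon\lambda\ge7\log n$. Then,
\begin{equation}\label{eq:main}
\frac{K}{(1+2\epsilon)\lambda}\log\frac{\epsilon n}{6K}-4\log n
\;\le\;R(n,K,T)\;\le\;
\frac{K}{(1-2\epsilon)\lambda}\log\frac{7n}{\epsilon K}+4\lambda .
\end{equation}
\end{theorem}

\begin{remark}
Taking $\epsilon=1/4$ shows that
\[
R(n,K,T)=\Theta\Big(\frac{K\log(n/K)}{\log T}\Big)
\]
whenever $T\ge n^{28}$ and $\log^2T\le K\le n/48$. If in addition $n/K\to\infty$ and $\log T/\log n\to\infty$, then $\epsilon$ can be sent to zero slowly, and the implied constant becomes $1+o(1)$.
\end{remark}

\begin{remark}
For polynomial budgets, the loss can be a constant fraction of the message. Fix $0<\alpha<1$ and $\beta\ge28$, and set $K=n^\alpha$ and $T=n^\beta$. The choice $\epsilon=7/\beta$ gives
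\[
\frac{1-\alpha}{\beta+14}-o(1)\le\frac{R(n,K,T)}{K}\le\frac{1-\alpha}{\beta-14}+o(1).
\]
Thus, no code with polynomially many queries is first-order optimal for all autoregressive models.
\end{remark}

\begin{remark}
The upper bound is proved for general alphabets and reference models in Lemma~\ref{lem:upper}. It also controls computation. The encoder generates $O(T)$ tokens from $q$ in expectation, and a decoder with random access to $U$ generates at most $n$.
\end{remark}

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:intuition} explains the reasoning behind it. Section~\ref{sec:more} applies the same two tools to obtain the following results:
\begin{itemize}
\item Theorem~\ref{thm:forecast} gives a smaller redundancy when the decoder has a forecast of the relative entropy of each token.
\item Theorem~\ref{thm:balanced} shows that the optimal redundancy is of order $K/\log^2T$, up to an additive $O(\log T)$, for binary models in which every token has the same bias.
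\item Theorem~\ref{thm:approx} shows that the lower bound in \eqref{eq:main} persists for approximate simulation, even with total variation error close to one.
\end{itemize}

\subsection{Background and Related Work}

Logarithmic redundancy with unlimited computation is due to Harsha et al.~\cite{harsha}. It was sharpened by Li and El Gamal~\cite{sfrl}, and the optimal length is now known up to an additive constant~\cite{flamich26}. Existing computational barriers concern weaker forms of access. Agustsson and Theis~\cite{agustsson} derive hardness from targets that are hard to sample, and Flamich and Wells~\cite{wells} study the number of proposal samples needed for approximate simulation. In our setting a sample from $p$ costs only $n$ queries, so all of the difficulty lies in describing it briefly.

The standard efficient approach is to code blocks separately~\cite{havasi,theis-yosri}. For binary tokens, blocks of length about $\lambda=\log T$ give redundancy $O(n\log\lambda/\lambda)$. One can instead end a block when it has accumulated about $\lambda$ bits of information, an idea used for interactive compression by Barak et al.~\cite{bbcr}. The block lengths must then be sent, and the overhead is of order $(K/\lambda)\log(n\lambda/K)$. Theorem~\ref{thm:main} removes the factor $\lambda$ inside this logarithm and shows that no further improvement in order is possible in the worst case. For the models in Theorem~\ref{thm:balanced}, our coder improves on these bounds by a factor of order at least $\lambda\log\lambda$. Beam search across blocks was proposed in~\cite{irec}, but it does not produce exact samples. Fast methods based on polar codes~\cite{polarsim,polar-is} exploit additional structure in the channel; see Section~\ref{sec:product}.

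Several of our ingredients are classical. Random tree codes for lossy compression go back to Jelinek~\cite{jelinek}. Splitting and pruning particles according to their weights is a standard Monte Carlo technique~\cite{kahn,grassberger}. The planted tree in Lemma~\ref{lem:coder} is the size-biased tree of~\cite{lpp}, which also underlies conditional particle filters~\cite{adh}. The observation that a search algorithm cannot find a steep ascent in an unexplored random subtree is used by Addario-Berry and Maillard~\cite{abm} for the continuous random energy model. Our contribution is to turn these tools into an exact code and a converse for all codes.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $N:=n\lceil\log|\cA|\rceil$ be the length of an uncompressed string. For the upper bounds, we assume that, for some known $\gamma\ge1$,
\begin{equation}\label{eq:ratio}
p(x\mid v)\le2^\gamma q(x\mid v)\quad\text{for all $x$ and $v$.}
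\end{equation}
This always holds with $\gamma=1$ when $q$ is uniform on $\{0,1\}^n$. Define the \emph{information path} of a string $y$ by $\ell_0=0$ and
\[
\ell_t(y):=\sum_{s=1}^t\log\frac{p(y_s\mid y_{<s})}{q(y_s\mid y_{<s})}.
\]
If $Y\sim p$, then $\E\,\ell_n(Y)=D(p\,\|\,q)$. Moreover, for each $s$, the process $(2^{\ell_s-\ell_t})_{t\ge s}$ is a nonnegative supermartingale that starts at one. Since $\max\{-z,0\}\le2^{-z}$, it follows that
\begin{equation}\label{eq:pos}
\E\max\{\ell_n,0\}\le D(p\,\|\,q)+1.
\end{equation}
Ville's maximal inequality and a union bound over $s$ also give
\begin{equation}\label{eq:drop}
\P\big[\ell_s-\ell_t>2\log N\text{ for some }s<t\big]\le n/N^2\le1/N.
\end{equation}

Our coder is specified by a \emph{spending rule}. This assigns to each string $y$ a sequence of integers $0=b_0\le b_1\le\dots\le b_n$, where $b_t$ is the number of bits used to select the first $t$ tokens. We require that $b_t$ be determined by $y_{<t}$ and the distributions $p(\cdot\mid y_{<s})$ for $s<t$. Set $b_{n+1}:=b_n$. The rule comes with a \emph{description} $c(y)$, taken from a fixed prefix-free set, such that $b_t$ can be computed from $c(y)$ and $y_{<t}$ without access to $p$.

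Given $a,u\ge0$, call a string of length $t\le n$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ell_s-b_{s+1}\ge-a\quad\text{and}\quad \ell_s-b_s\le u\qquad\text{for all }0\le s\le t.
\end{equation}

\begin{lemma}\label{lem:coder}
Suppose that, for every $p$ in a class of models satisfying \eqref{eq:ratio}, a sample $Y\sim p$ is admissible with probability at least $1-1/N$. If $\log T\ge a+u+4\log N$, then the class has an exact $T$-query code with
\[
\E|M|\le D(p\,\|\,q)+\E\big[|c(Y)|\,\one\{Y\text{ is admissible}\}\big]+3\log T .
\]
\end{lemma}

\begin{proof}
A \emph{random tree} has one node for every sequence of positive integers $(i_1,\dots,i_t)$ with $0\le t\le n$. The root is labeled by the empty string. A child of a node with label $v$ is labeled $vx$, where $x\sim q(\cdot\mid v)$ is drawn independently for each child. The shared randomness is a sequence of independent random trees.

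To \emph{explore} a tree, start at the root. At each node of depth $t-1<n$ whose label $v$ is admissible, query $p(\cdot\mid v)$ and generate the first
\[
m_t(v):=2^{b_t-b_{t-1}}
\]
children. Nodes with inadmissible labels are not expanded. The weight of a node of depth $t$ is $\omega:=2^{\ell_t-b_t}$. A \emph{leaf} is a generated node of depth $n$ with an admissible label, and $Z$ denotes the total weight of the leaves.

We first compute two expectations. Fix a generated node of depth $t<n$ with admissible label $v$, and let $y$ be an extension of $v$ of length $s>t$. The expected number of generated descendants with label $y$ is $q(y\mid v)2^{b_s-b_t}$ if $y_{<s}$ is admissible, and is zero otherwise. For admissible $y$, we have $q(y\mid v)=p(y\mid v)2^{\ell_t-\ell_s}$. Summing over admissible extensions of length $n$, and then over those of length $s-1$, gives
\begin{align}
\E[\text{weight of the leaves below the node}]&=\omega(v)\sum_y p(y\mid v)\le\omega(v),\label{eq:w}\\
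\E[\text{number of generated descendants at depth $s$}]&=\omega(v)\sum_{y}p(y\mid v)2^{b_s-\ell_{s-1}}\le2^a\omega(v).\label{eq:count}
\end{align}

Next, we define a \emph{planted tree}. Draw $Y^\circ\sim p$. If it is admissible, draw independent indices $I_t$ uniformly from $\{1,\dots,m_t(Y^\circ_{<t})\}$. Label the path $I=(I_1,\dots,I_n)$ by the prefixes of $Y^\circ$, and draw all other labels as in a random tree. For every nonnegative function $f$ of a tree and a path,
\begin{equation}\label{eq:spine}
\E\Big[\sum_{\text{leaves }i}\omega(i)\,f(\text{random tree},i)\Big]
=\E\big[f(\text{planted tree},I)\,\one\{Y^\circ\text{ is admissible}\}\big].
\end{equation}
To see this, fix an admissible $y$ and a path $i$ with $i_t\le m_t(y_{<t})$ for all $t$. On the left, this pair has mass $q(y)2^{\ell_n-b_n}$. On the right, it has mass $p(y)2^{-b_n}$, which is the same. Given the pair, the other labels have the same distribution on both sides.

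The subtrees that leave the planted path are unconditioned, and an admissible node has weight at most $2^u$. Applying \eqref{eq:w} at each node of the path shows that $\E[Z\mid Y^\circ,I]\le(n+1)2^u$ for admissible $Y^\circ$. Set $Z_*:=N(n+1)2^u$, and let $G$ be the event that $Y^\circ$ is admissible and the planted tree has $Z\le Z_*$. By Markov's inequality,
\[
\P[G]\ge1-2/N\ge1/2 .
\]

The encoder now proceeds as follows:
\begin{enumerate}
\item Use private randomness to draw $Y^\circ$. If it is admissible, explore the planted tree. This determines whether $G$ occurs.
\item If $G$ does not occur, send the flag $0$ followed by $Y^\circ$ without compression.
\item If $G$ occurs, discard $Y^\circ$ and explore the shared trees in order. Accept each tree with probability $(Z/Z_*)\one\{Z\le Z_*\}$, and let $J$ be the index of the first accepted tree.
\item Choose a leaf $i$ of this tree with probability proportional to its weight, and let $Y$ be its label. Send the flag $1$, the integer $J$, the description $c(Y)$, and each index $i_t$ using $b_t-b_{t-1}$ bits.
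\end{enumerate}
The decoder follows the path in tree $J$ and computes each $b_t$ before reading $i_t$. It recognizes the end of the message, so the code is prefix-free.

By \eqref{eq:spine}, each shared tree is accepted with probability $\P[G]/Z_*$, and the label chosen in Step~4 has the distribution of $Y^\circ$ given $G$. Step~2 outputs $Y^\circ$ on the complement of $G$. Hence, the output has distribution $p$.

By \eqref{eq:count}, Step~1 uses at most $n+n^22^{a+u}$ queries in expectation, and each shared tree uses at most $n2^a$. The expected number of shared trees explored is $\P[G]\cdot Z_*/\P[G]=Z_*$. By Wald's identity, the expected number of queries is at most
\[
n+n^22^{a+u}+Nn(n+1)2^{a+u}\le N^42^{a+u}\le T.
\]
The same count bounds the expected number of generated tokens.

Finally, we bound the length. The flag and the uncompressed string contribute at most $3$ bits in expectation. The Elias gamma code for $J$ uses at most $2\log J+1$ bits, and $\E[J\mid G]\le2Z_*$. Its contribution is therefore at most $2\log(2Z_*)+1\le2u+6\log N+1$. The indices use $b_n\le\ell_n+a$ bits, which contributes at most $D(p\,\|\,q)+1+a$ by \eqref{eq:pos}. The description contributes $\E[|c(Y^\circ)|\one_G]$. The claim follows because $a+2u+6\log N+5\le3\log T$.
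\end{proof}

For a general target, it suffices to spend bits in large installments on a coarse grid of times.

\begin{lemma}\label{lem:upper}
Let $0<\epsilon\le1/4$ and assume that $\lambda=\log T$ satisfies $\epsilon\lambda\ge\max\{\gamma,7\log N\}$. There is an exact $T$-query code for the class of all models satisfying \eqref{eq:ratio} whose redundancy on a model with $D(p\,\|\,q)=K$ is at most
\[
\frac{K}{(1-2\epsilon)\lambda}\log\frac{7n\gamma}{\epsilon K}+4\lambda .
\]
\end{lemma}

\begin{proof}
Set $\Delta:=\lceil(1-2\epsilon)\lambda\rceil$ and $h:=\lfloor\epsilon\lambda/\gamma\rfloor$, so that $h\ge\epsilon\lambda/(2\gamma)$. For $0\le t<n$, define
\[
b_{t+1}:=\Delta\Big\lfloor\frac1\Delta\max\{\ell_s: 0\le s\le t,\ h\text{ divides }s\}\Big\rfloor .
\]
Let $u:=\Delta+h\gamma$ and $a:=2\log N$. The second condition in \eqref{eq:adm} always holds because $\ell_t$ increases by at most $\gamma$ per token. The first holds with probability at least $1-1/N$ by \eqref{eq:drop}. Also,
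\[
a+u+4\log N\le(1-\epsilon)\lambda+1+6\log N\le\lambda,
\]
so Lemma~\ref{lem:coder} applies.

The sequence $b$ consists of $j:=b_n/\Delta\le n$ installments placed at $g\le n/h$ possible times, with repetitions allowed. We describe $j+1$ by the gamma code and then describe the multiset of times. This takes at most
\[
2\log(n+1)+2+\log\binom{j+g}{j}\le4\log N+\varphi(j)
\]
bits, where $\varphi(x):=x\log(e(1+g/x))$ and $\varphi(0):=0$. The function $\varphi$ is increasing and concave, and hence subadditive. By \eqref{eq:pos} and \eqref{eq:adm},
\[
\E[j\,\one\{Y\text{ is admissible}\}]\le(K+1+a)/\Delta\le K/\Delta+1 .
\]
Since $\varphi(1)\le2\log N$, Jensen's inequality bounds the expected description length in Lemma~\ref{lem:coder} by $\varphi(K/\Delta)+6\log N$. Using $g\Delta\le2n\gamma/\epsilon$ and $K\le n\gamma$, we obtain
\[
\varphi(K/\Delta)\le\frac K\Delta\log\Big(e+\frac{2en\gamma}{\epsilon K}\Big)\le\frac{K}{(1-2\epsilon)\lambda}\log\frac{7n\gamma}{\epsilon K}.
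\]
The inequality $6\log N\le\lambda$ completes the proof.
\end{proof}

\begin{remark}
Assumption \eqref{eq:ratio} can always be enforced. Mixing each $q(\cdot\mid v)$ with the uniform distribution, with weight $1/n$ on the latter, gives $\gamma=\log(n|\cA|)$ and increases $D(p\,\|\,q)$ by at most two bits.
\end{remark}

We now turn to the converse. Let $q$ be uniform on $\{0,1\}^n$. Call a random model $p$ \emph{scrambled} if there is a random variable $\theta$ such that, given $\theta$, the distributions $p(\cdot\mid v)$ are independent and each has the uniform distribution as its mean. For such a model, $\E[2^{\ell_n(y)}\mid\theta]=1$ for every $y$. We write $\P_y$ for the law of $(\theta,p)$ reweighted by $2^{\ell_n(y)}$.

\begin{lemma}\label{lem:converse}
Apply any $T$-query code, not necessarily exact, to a scrambled model. Define $\Gamma:=|M|-\ell_n(Y)$ and $L:=\log(n^2(T+1))$. Then $\E\,2^{-\Gamma}\le1$ and, for every real $r$,
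\[
\P[\Gamma\le r]\le\frac1n+2^r\sup_{y,w}\P_y[A(y,w)].
\]
Here, the supremum is over $y\in\{0,1\}^n$ and deterministic sequences $0=w_0\le\dots\le w_n$, and $A(y,w)$ is the event that $S_t:=\ell_t(y)-w_t$ satisfies
\begin{equation}\label{eq:A}
S_n\ge-r\qquad\text{and}\qquad S_t-S_s\le L\quad\text{for all }s<t .
\end{equation}
\end{lemma}

\begin{proof}
Given $U$, Kraft's inequality provides a probability distribution $Q$ on $\{0,1\}^n$ such that $Q(y)\ge2^{-|m|}$ whenever the message $m$ decodes to $y$. This distribution is independent of $(\theta,p)$. Hence,
\[
\E\,2^{-\Gamma}\le\E\sum_yQ(y)2^{\ell_n(y)}=1 .
\]

Write $Q(v)$ for the mass of the strings that begin with $v$. If $Q(v)>0$, let $F_v$ be the event that some continuation $z$ satisfies
\[
\frac{Q(vz)}{Q(v)}\cdot\frac{p(z\mid v)}{q(z\mid v)}>2^L .
\]
If $Q(v)=0$, let $F_v$ be empty. Given $(U,\theta)$, the sum of the left side over all $z$ of length $k$ is a nonnegative martingale in $k$ that starts at one. Thus, $\P[F_v\mid U,\theta]\le2^{-L}$ by Ville's inequality. The event $F_v$ depends on $p$ only through its next-token distributions at $v$ and the extensions of $v$.

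Modify the encoder so that, before each query, it queries all previously unqueried prefixes of that string in order of length. At the end, let it query the proper prefixes of $Y$ in the same way. The output is unchanged, and the expected number of distinct queried strings is at most $n(T+1)$. When a string $v$ is first queried, none of its extensions has been queried. Therefore, the conditional probability of $F_v$, given $(U,\theta)$, the private randomness, and all earlier answers, is still at most $2^{-L}$. Summing over the queries gives
\[
\P[F_v\text{ occurs for some queried }v]\le n(T+1)2^{-L}=1/n .
\]

For $Q(y)>0$, set $w_t^y:=-\log Q(y_{\le t})$. If $\Gamma\le r$ and no queried $v$ satisfies $F_v$, then $A(Y,w^Y)$ occurs. On $A(y,w^y)$, we have $1\le2^rQ(y)2^{\ell_n(y)}$. Consequently, given $U$,
\[
\P\big[A(y,w^y)\text{ occurs for some }y\big]\le2^r\sum_{y:\,Q(y)>0}Q(y)\,\P_y[A(y,w^y)],
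\]
which proves the result.
\end{proof}

For an exact code, $\E\Gamma$ is the redundancy averaged over the random model. The bound $\E\,2^{-\Gamma}\le1$ implies that
\begin{equation}\label{eq:mean}
\E\Gamma\ge0\qquad\text{and}\qquad\E\Gamma\ge r\,\P[\Gamma>r]-1\quad\text{for all }r\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:upper} with $\gamma=1$ and $N=n$, because $K\log(7n/(\epsilon K))$ is increasing for $0<K\le n$.

For the lower bound, we may assume that the left side of \eqref{eq:main} is positive, since $R\ge0$. With $L$ as in Lemma~\ref{lem:converse}, define
\[
h:=\lceil L+\epsilon\lambda\rceil,\qquad B:=\lfloor K/h\rfloor,\qquad m:=\lfloor n/K\rfloor,\qquad r:=B\log\frac{\epsilon m}{3}-\log n .
\]
Since $L\le\lambda+2\log n+1$, we have $h\le(1+2\epsilon)\lambda$ and $h/(h-L)\le3/(2\epsilon)$. Using $m\ge n/(2K)$ and $B\ge K/h-1$, we also have
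\begin{equation}\label{eq:r}
r-3\ge\frac{K}{(1+2\epsilon)\lambda}\log\frac{\epsilon n}{6K}-4\log n>0 .
\end{equation}
In particular, $B\ge1$ and $r\le B\log n\le Bh\le n$.

Divide the first $Bmh\le n$ positions into $B$ groups, each consisting of $m$ slots of $h$ consecutive positions. Let $\theta$ select one slot from each group, uniformly and independently. If the position following $v$ lies in a selected slot, let $p(\cdot\mid v)$ be a point mass at a uniformly random bit, chosen independently for each $v$. Otherwise, let $p(\cdot\mid v)$ be uniform. This model is scrambled. Every realization has $\ell_n=Bh$ on its support, and so $D(p\,\|\,q)=Bh\le K$.

Fix $y$ and $w$. Under $\P_y$, the selection $\theta$ has its original distribution, and $\ell_t(y)$ increases by one at each selected position and is constant elsewhere. Thus, the first condition in \eqref{eq:A} requires $w_n\le Bh+r\le2Bh$. Call a slot \emph{funded} if $w$ increases by at least $h-L$ across it. There are then at most $2Bh/(h-L)\le3B/\epsilon$ funded slots. The second condition in \eqref{eq:A} requires every selected slot to be funded. If group $j$ has $f_j$ funded slots, then the inequality of arithmetic and geometric means gives
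\[
\P_y[A(y,w)]\le\prod_{j=1}^B\frac{f_j}{m}\le\Big(\frac{3}{\epsilon m}\Big)^B=\frac{2^{-r}}{n}.
\]
By Lemma~\ref{lem:converse}, every $T$-query code satisfies
\begin{equation}\label{eq:strong}
\P[\Gamma\le r]\le2/n .
\end{equation}
For an exact code, \eqref{eq:mean} yields $\E\Gamma\ge r(1-2/n)-1\ge r-3$. Some realization of $p$ has at least this redundancy, and \eqref{eq:r} completes the proof.
\end{proof}

\section{The Information Path: Intuition and Connections}\label{sec:intuition}

Every code, whether or not it is organized as a tree, assigns a cost $w_t=-\log Q(Y_{\le t})$ to each prefix of its output. The decoder knows these costs. The difference $S_t=\ell_t-w_t$ compares the information that the prefix has gained with the bits that have been spent on it. This difference is constrained in both directions:
\begin{itemize}
\item It cannot rise by much more than $\log T$. A rise of $x$ bits means that the encoder has found a piece of the codebook that is $2^x$ times luckier than expected.
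\item It cannot fall by much more than $\log T$ without wasting bits, because the first constraint prevents it from recovering.
\end{itemize}
Thus, a short message reveals the information path to an accuracy of about $\log T$. In our hard examples, this path is independent of the sample itself, so revealing it is pure overhead. An encoder with unlimited computation avoids the overhead by letting $S_t$ wander freely and matching the two quantities only at time $n$.

\subsection{Connection with Particle Methods}

The exploration in Lemma~\ref{lem:coder} is a branching particle system in which heavy particles split and light particles are removed~\cite{kahn,grassberger}. Two features make it suitable for coding. First, each particle follows its own spending schedule, and only the schedule of the selected particle is transmitted. No agreement among the particles is needed. Second, the private trial with the planted tree supplies exactly the mass lost to pruning and truncation, without computing that mass.

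The rate $1/\log^2T$ in Section~\ref{sec:forecast} has the same form as the Brunet--Derrida correction for branching systems with a limited population~\cite{brunet}. This scale also appears in the search for nearly optimal paths in a random tree~\cite{pemantle}. In each case, it is the rate at which a random walk leaves a window of width $\log T$.

\subsection{Connection with Product Channels}\label{sec:product}

A scrambled model satisfies $\E p=q$. If $p$ is viewed as the input to a channel with output $Y\sim p$, then the mutual information is $\E D(p\,\|\,q)$. Hence, our converses are also lower bounds on the excess over mutual information in channel simulation.

The dependence on the prefix is essential. If the forced bits in the proof of Theorem~\ref{thm:main} depended only on their positions, then the problem would be erasure quantization, which is solved efficiently by linear codes~\cite{martinian}. Our lower bounds are statements about next-token queries. They do not apply to product channels such as those treated in~\cite{polarsim}, or to encoders that exploit the internal structure of a particular model.

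\section{Additional Results}\label{sec:more}

\subsection{Improved Rates via Forecasting}\label{sec:forecast}

The hard models for Theorem~\ref{thm:main} release their information at times that the decoder cannot predict. We now consider what happens when these times are predictable. Let
\[
d(v):=D\big(p(\cdot\mid v)\,\|\,q(\cdot\mid v)\big),
\]
and suppose that both parties know a forecast $\kappa(v)\in[0,\gamma]$ of this quantity. The total forecast error is
\[
F:=\E\sum_{t=1}^n|d(Y_{<t})-\kappa(Y_{<t})|,\qquad Y\sim p .
\]

\begin{condition}\label{cond}
The model satisfies \eqref{eq:ratio} and, for a known $\sigma>0$,
\[
\Big|\log\frac{p(x\mid v)}{q(x\mid v)}-d(v)\Big|\le\sigma\qquad\text{whenever }p(x\mid v)>0 .
\]
\end{condition}

In what follows, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{thm:forecast}
If $\lambda=\log T\ge\max\{16\log N,24\gamma,12\sigma\}$, then the models satisfying Condition~\ref{cond} have an exact $T$-query code with redundancy at most
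\[
C\Big(\frac{n\sigma^2}{\lambda^2}+\frac{F\log n}{\lambda}+\lambda\Big).
\]
\end{theorem}

\begin{proof}
Set $\Delta:=\lambda/12$ and decompose the information path as
\[
\ell_t=\sum_{s\le t}\kappa(Y_{<s})+E_t+X_t,\qquad E_t:=\sum_{s\le t}\big(d(Y_{<s})-\kappa(Y_{<s})\big).
\]
Under $p$, the process $X_t$ is a martingale with increments bounded by $\sigma\le\Delta$. Lemma~\ref{lem:track} in Appendix~\ref{app} provides a causal approximation $\hat X_t$ with error at most $2\Delta$ and expected description length at most $C(n\sigma^2/\Delta^2+1)$.

The increments of $E_t$ are bounded by $\gamma\le\Delta/2$. Starting from $\hat E_0=0$, move $\hat E$ by $\Delta$ toward $E_t$ whenever $|E_t-\hat E_{t-1}|>\Delta$, and otherwise leave it unchanged. The error is always at most $\Delta$, and it is at most $\Delta/2$ just after a move. Each move is therefore preceded by a variation of at least $\Delta/2$ in $E$ since the previous move or the start. The expected number of moves is at most $2F/\Delta$. Listing their times and signs takes at most $1+(2F/\Delta)(\log n+3)$ bits in expectation.

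Define
\[
\hat\ell_t:=\sum_{s\le t}\kappa(Y_{<s})+\hat E_t+\hat X_t,\qquad b_{t+1}:=\Big\lfloor\max_{0\le s\le t}\hat\ell_s\Big\rfloor\quad(0\le t<n).
\]
This is a spending rule whose description consists of those of $\hat X$ and $\hat E$. Since $|\ell_t-\hat\ell_t|\le3\Delta$, the second condition in \eqref{eq:adm} always holds with $u:=3\Delta+\gamma+1$. By \eqref{eq:drop}, the first holds with $a:=3\Delta+2\log N$ except with probability $1/N$. Finally,
\[
a+u+4\log N=\lambda/2+\gamma+1+6\log N\le\lambda,
\]
and the result follows from Lemma~\ref{lem:coder}.
\end{proof}

The first term in this bound cannot be improved. For $0<\eta\le1/2$, let $\mathcal P_\eta$ be the class of binary models with $p(1\mid v)\in\{\frac{1-\eta}2,\frac{1+\eta}2\}$ for every $v$. These models describe randomized response to a sequence of adaptively chosen questions. With $q$ uniform, they all have the same relative entropy $K$, which satisfies $n\eta^2/2\le K\ln2\le n\eta^2$.

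\begin{theorem}\label{thm:balanced}
For $T\ge n^{16}$, the minimax redundancy $R_\eta$ of exact $T$-query codes for $\mathcal P_\eta$ satisfies
\[
\frac{cK}{\log^2T}-3\le R_\eta\le C\Big(\frac{K}{\log^2T}+\log T\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:forecast} with $\kappa\equiv K/n$, $\gamma=1$, and $\sigma=\log\frac{1+\eta}{1-\eta}\le4\eta$. In this case, $F=0$.

For the lower bound, choose the sign of the bias uniformly and independently at every prefix. This model is scrambled. Under $\P_y$, the increments of $\ell_t(y)$ are independent. Each equals $\log(1+\eta)$ with probability $(1+\eta)/2$ and $\log(1-\eta)$ otherwise. A sum of $h$ increments is thus an affine function of a binomial variable. Its atoms are at least $2\eta$ apart and have mass at most $C_0/\sqrt h$ for an absolute constant $C_0$.

Let $L$ be as in Lemma~\ref{lem:converse}, so that $4\le L\le2\log T$. An interval of length $3L$ contains at most $2L/\eta$ atoms. For $h:=\lceil(128C_0L/\eta)^2\rceil$, it therefore has probability at most $1/64$. Consider $B:=\lfloor n/h\rfloor$ consecutive blocks of length $h$, assume for now that $B\ge4$, and take $r=B$.

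Suppose that \eqref{eq:A} holds and write $\underline S_t:=\min_{s\le t}S_s$. Then $S_t\le\underline S_t+L$ for all $t$. If $S$ falls by more than $2L$ across a block, then $\underline S$ falls by more than $L$. Since $\underline S_n\ge-r-L$, there are at most $r/L+1\le B/2$ such blocks. Across each remaining block, the increment of $S$ lies in $[-2L,L]$. The sequence $w$ is deterministic, so independence and a union bound over the set of remaining blocks give
\[
\P_y[A(y,w)]\le2^B64^{-B/2}=2^{-2B}.
\]
Lemma~\ref{lem:converse} now gives $\P[\Gamma\le B]\le1/n+2^{-B}\le1/2$. By \eqref{eq:mean}, we have $\E\Gamma\ge B/2-2$, and this also holds when $B<4$. The result follows because $B\ge n/h-1$ and $n/h\ge cK/\log^2T$.
\end{proof}

\begin{remark}
The bounds match up to constants when $K\ge C\log^3T$. We do not determine the redundancy for larger budgets, where the additive $\log T$ term dominates. The same limitation applies to Theorem~\ref{thm:main} when $\log T$ is much larger than $\sqrt K$.
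\end{remark}

\subsection{Approximate Simulation}

Many practical coders give up exactness in exchange for speed. The following result shows that this does not remove the overhead in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:approx}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the left side $r_*$ of \eqref{eq:main} is positive. There is a random model with $D(p\,\|\,q)=K'$, for a constant $K'\in(K-2\lambda,K]$, such that every $T$-query code whose output distribution is within total variation distance $\delta$ of $p$ on average satisfies
\[
\P\big[|M|>K'+r_*\big]\ge1-\delta-2/n .
\]
\end{theorem}

\begin{proof}
Use the model from the proof of Theorem~\ref{thm:main}, with $K'=Bh$. The output lies outside the support of $p$ with probability at most $\delta$. On the support, $\Gamma=|M|-K'$. Since \eqref{eq:strong} does not require exactness and $r\ge r_*$ by \eqref{eq:r}, the claim follows.
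\end{proof}

\appendix

\section{Causal Description of a Martingale}\label{app}

A martingale with increments of size $\sigma$ needs about $\Delta^2/\sigma^2$ steps to move a distance $\Delta$. Reporting the exact time of each such movement would cost $\log(\Delta^2/\sigma^2)$ bits. The following construction reduces this cost to a constant by favoring times that are cheap to describe.

\begin{lemma}\label{lem:track}
Let $(X_t)_{t=0}^n$ be a martingale with $X_0=0$ and $|X_t-X_{t-1}|\le\sigma\le\Delta$. There is a process $\hat X$, with $\hat X_0=0$ and $\hat X_t$ a function of $(X_0,\dots,X_t)$, such that $|X_t-\hat X_t|\le2\Delta$ for all $t$. It has a prefix-free description of expected length at most $C(n\sigma^2/\Delta^2+1)$. Both the construction and the description depend only on $(n,\sigma,\Delta)$.
\end{lemma}

\begin{proof}
Choose the integer $J\ge0$ with $\Delta^2/(2\sigma^2)<2^J\le\Delta^2/\sigma^2$. Define the \emph{level} $j(t)$ of a time $t$ to be the smallest $j\in\{0,\dots,J\}$ such that $2^{J-j}$ divides $t$. Define the increasing thresholds
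\[
\rho_j:=\Delta(2-2^{-j/4})\in[\Delta,2\Delta).
\]
At time $t\ge1$, move $\hat X$ by $2\Delta$ toward $X_t$ if $|X_t-\hat X_{t-1}|>\rho_{j(t)}$, and otherwise leave it unchanged. By induction, the error just before a move lies in $(\Delta,3\Delta]$, so the error just after a move is at most $\Delta$. Hence, $|X_t-\hat X_t|\le\rho_{j(t)}$ for all $t$.

Suppose that a move occurs at a time $t$ of level $j\ge1$. The time $t':=t-2^{J-j}$ has level at most $j-1$. Let $\tau$ be the time of the last move in $(t',t)$, or let $\tau=t'$ if there is none. Then $\hat X_{t-1}=\hat X_\tau$ and $|X_\tau-\hat X_\tau|\le\rho_{j-1}$. It follows that
\[
|X_t-X_\tau|>\rho_j-\rho_{j-1}\ge\Delta2^{-j/4}/6,
\]
and therefore $\max_{t'\le s\le t}|X_s-X_{t'}|>\Delta2^{-j/4}/12$. By the maximal form of the Azuma--Hoeffding inequality, the probability of a move at time $t$ is at most
\[
2\exp\Big(-\frac{\Delta^22^{-j/2}}{288\,\sigma^22^{J-j}}\Big)\le2\exp\big(-2^{j/2}/288\big).
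\]

Divide the times $1,\dots,n$ into $\lceil n/2^J\rceil$ consecutive cells of length $2^J$, the last of which may be shorter. Each cell has at most $2^j$ times of level $j$. For each cell, list its moves and then write a terminating bit. A move of level $j$ takes $2j+3$ bits: one continuation bit, $j+1$ bits for the level in unary, $j$ bits for the position, and one bit for the sign. The expected length per cell is at most
\[
4+\sum_{j\ge1}2^{j+1}(2j+3)\exp\big(-2^{j/2}/288\big),
\]
which is an absolute constant. Since there are at most $2n\sigma^2/\Delta^2+1$ cells, the proof is complete.
\end{proof}

\end{document}
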